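# Occam's Razor and The Limits of Pairwise Indices of Complexity for Families With Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian's razor estimates the Bayesian penalty for a model family from relative entropies alone. We determine how accurate it is, and how much it can be improved, when both quantities are averaged over a true distribution drawn from the prior. Suppose that likelihood ratios for one outcome are at most $\Gamma$, and let $K=(\Gamma\ln\Gamma-\Gamma+1)/(\Gamma-1-\ln\Gamma)$. For every prior, dimension and sample size, the razor overstates the penalty by a factor of at most $1+K$, and this constant is exact. The best factor attainable by any index built from pairs of distributions is exactly $K$. For indices built from relative entropies, both limits are approached by real-analytic one-parameter families with Jeffreys' prior. Using $k$ distributions at a time lowers the best factor to $1+\Theta_\Gamma(q^k/k^2)$, where $q=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. The bound on the razor follows from an inequality for two samples from the posterior that needs no restriction on likelihood ratios.

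## 1 Introduction

A system that learns from a changing environment must often choose a model before it has enough data to fix the parameters. Bayesian inference charges each model family for its complexity. The familiar formulas for this charge are asymptotic, and they can be misleading when many parameters remain unresolved ([1]). It is therefore useful to have an index of complexity whose accuracy is guaranteed at every sample size.

Balasubramanian proposed the *razor*, a partition function whose energy is the relative entropy from the true distribution ([2]). He justified it by an expansion in $1/N$ and suggested using it to study learning from few data points. We ask how far this proposal can be taken. Throughout, we average over a true distribution drawn from the prior, so that the Bayesian penalty becomes the mutual information between parameter and data.

The razor is known to bound this penalty from above ([3], [4]). Haussler and Opper obtained a lower bound by replacing relative entropy with Bhattacharyya distance ([4]), and the same two bounds are used to estimate mixture entropies ([5]). When likelihood ratios are at most $\Gamma$, comparing the two divergences shows that the razor is accurate within the factor $2(\Gamma\ln\Gamma-\Gamma+1)/(\sqrt\Gamma-1)^2$. This is the best guarantee I know in the literature. It tends to $4$ as $\Gamma\to1$ and grows like $2\ln\Gamma$.

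The first contribution of this paper is the exact factor. It is $1+K(\Gamma)$, where
$$K(\Gamma)=\frac{\Gamma\ln\Gamma-\Gamma+1}{\Gamma-1-\ln\Gamma}. \tag{1}$$
The factor $1+K$ tends to $2$ as $\Gamma\to1$ and grows like $\ln\Gamma$. We derive it from a lower bound on the penalty that holds for all families and uses the largest symmetric $f$-divergence possible in a bound of its form.

Next we ask whether a different index could do better. The whole table of relative entropies within a family determines the penalty up to the factor $K$, and no further information about pairs of distributions reduces this factor. So the available improvement is exactly from $1+K$ to $K$. Finally, for fixed $\Gamma$, we find the exact order at which the ambiguity disappears when an index may inspect $k$ distributions at once.

Several ingredients have precedents. The function $K$ appears in Sason and Verdú's sharp comparison of $D(p\|p')$ with $D(p'\|p)$ for a single pair ([6]). Applying data processing to two posterior samples is standard (see [7]), and couplings of a prior with itself are central in [8]. Section 4.1 adapts the "more capable" ordering of channels ([9]). Polynomial approximation and moment matching are familiar from entropy estimation ([10]).

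## 2 The Occam Penalty and The Razor

A family $A$ consists of jointly measurable densities $p_\theta$, indexed by a standard Borel space with a prior $w$. Draw $\theta$ from $w$, and draw $E=(e_1,\dots,e_N)$ independently from $p_\theta$. The *Occam penalty* is
$$\chi_N=\mathbb E\ln\frac{\prod_i p_\theta(e_i)}{\int\prod_i p_{\theta'}(e_i)\,dw(\theta')}=I(\theta;E).$$
In the notation of [2], it is the average of $\chi_E-Nh(t)$. For a nonnegative divergence $d$, let
$$\rho_N[d]=-\int dw(\theta)\,\ln\int dw(\theta')\,e^{-Nd(\theta,\theta')}.$$
When $d$ is the relative entropy $D(\theta\|\theta')$ we write $\rho_N$. This is the average of $-\ln R_N(A)$, where $R_N(A)$ is the razor. The logarithm of a partition function is convex in the energy, so Jensen's inequality gives the known bound $\chi_N\le\rho_N$.

We say that $A$ has *contrast at most* $\Gamma$ if $p_\theta(y)\le\Gamma p_{\theta'}(y)$ for all $\theta,\theta',y$. The value $\Gamma=\infty$ means no restriction. In ratios we always exclude families with $\chi_N=0$.

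We will use
$$\varphi(x)=x\ln x-x+1,\qquad \mathrm{Ent}(U)=\mathbb E\,U\ln U-\mathbb EU\ln\mathbb EU,$$
and the symmetric divergence
$$\Delta(\theta,\theta')=\int\delta(p_\theta,p_{\theta'}),\qquad \delta(x,y)=|x-y|-\min(x,y)\,|\ln(x/y)|. \tag{2}$$
The function $\delta$ is nonnegative, continuous on $[0,\infty)^2$ and homogeneous of degree one. For $x\le1$ it satisfies $\delta(x,1)=\varphi(x)$.

### 2.1 Replicas or Samples From The Posterior

Let $\theta'$ be drawn from the posterior given $E$. Given the data, $\theta$ and $\theta'$ are independent and identically distributed. We will bound the information that these two replicas share. We may assume that $\chi_N<\infty$.

Let $m_n$ be the predictive density after $n$ outcomes, and put $U_n=p_\theta/m_n$ and $U_n'=p_{\theta'}/m_n$. The chain rule gives
$$\chi_N=\sum_{n=0}^{N-1}\mathbb E\int m_n\,\varphi(U_n). \tag{3}$$
Let $P$ be the law of $(\theta,\theta',E)$. Its density with respect to the product of its three marginals is $\prod_nU_n(e_{n+1})U_n'(e_{n+1})$.

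We compare $P$ with a law $Q$ under which the replicas are independent. Set
$$a(x)=\begin{cases}x,&x\le1,\\ 2\sqrt x-1,&x\ge1.\end{cases}$$
Under $Q$, draw $\theta$ and $\theta'$ independently from $w$. Then draw each $e_{n+1}$ from the density $m_n\,a(U_n)a(U_n')/Z_n$, where $Z_n$ normalizes. Since $a(x)\le2\sqrt x$, we have $Z_n\le4$. The event $Z_n=0$ has $P$-probability zero, and on it we draw from $m_n$.

Data processing gives $I(\theta;\theta')\le D(P\|Q)$. Under $P$, the outcome $e_{n+1}$ has density $m_nU_n$ given $\theta$ and the earlier outcomes, and likewise for $\theta'$. Hence
$$I(\theta;\theta')\le\sum_{n=0}^{N-1}\mathbb E\left[\ln Z_n+2\int m_nU_n\ln\frac{U_n}{a(U_n)}\right]. \tag{4}$$
Since $\int m_nU_n=\int m_nU_n'=1$ almost surely,
$$\ln Z_n\le Z_n-1=\int m_n\left[a(U_n)a(U_n')+1-U_n-U_n'\right].$$

The function $a$ was chosen for the following inequality, which is proved in Appendix A. If $U,U'\ge0$ are independent copies with finite mean, then
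$$(\mathbb E\,a(U))^2+1-2\,\mathbb EU+2\,\mathbb E\,U\ln\frac U{a(U)}+\mathbb E\,\delta(U,U')\le2\,\mathbb E\,\varphi(U). \tag{5}$$

Condition on all $N$ outcomes. Then $m_n$ is fixed, and $U_n(y),U_n'(y)$ are independent copies for each $y$. Apply (5), multiply by $m_n(y)$, integrate over $y$ and average over the data. Homogeneity gives $\int m_n\delta(U_n,U_n')=\Delta(\theta,\theta')$. Summing over $n$ and using (3) and (4), we arrive at the basic result.

**Theorem 1.** *For every family, prior and $N\ge1$, two posterior replicas satisfy*
$$I(\theta;\theta')+N\,\mathbb E\,\Delta(\theta,\theta')\le2\chi_N. \tag{6}$$

### 2.2 From Replicas to The Razor

For any distribution $w'$, the Gibbs variational principle gives
$$-\ln\int e^{-Nd(\theta,\cdot)}dw\le D(w'\|w)+N\int d(\theta,\cdot)\,dw'.$$
Take $w'$ to be the law of $\theta'$ given $\theta$, and average. This gives $\rho_N[d]\le I(\theta;\theta')+N\,\mathbb E\,d(\theta,\theta')$. The replicas are exchangeable, so (6) shows that for any $C\ge2$,
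$$d(\theta,\theta')+d(\theta',\theta)\le C\Delta(\theta,\theta')\ \text{ for all pairs}\quad\Longrightarrow\quad\rho_N[d]\le C\chi_N. \tag{7}$$

In particular $\chi_N\ge\frac12\rho_N[\Delta]$ for every family. Taking $a(x)=\sqrt x$ in (4) would instead recover the lower bound of Haussler and Opper. Theirs remains the better bound for a fixed regular family as $N\to\infty$. The gain from (6) is in the worst case over families and sample sizes.

For $0<x<y$, direct calculation gives
$$(y-x)\ln(y/x)=\big(1+K(y/x)\big)\,\delta(x,y). \tag{8}$$
The numerator and denominator of (1) vanish to second order at $\Gamma=1$, and the ratio of their second derivatives is $\Gamma$. By the monotone form of l'Hôpital's rule, $K$ increases from $K(1^+)=1$. Integrating (8) therefore gives $D(\theta\|\theta')+D(\theta'\|\theta)\le(1+K(\Gamma))\Delta(\theta,\theta')$ whenever the contrast is at most $\Gamma$. By (7),
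$$\chi_N\le\rho_N\le\big(1+K(\Gamma)\big)\chi_N. \tag{9}$$

## 3 Two-Level Families or The Worst Case for The Razor

Fix $0<\ell<1$, and let $\mu$ be a measure of mass at most one with finitely many atoms in $(0,1)$. Let $\theta$ be uniform on $\{1,\dots,M\}$. An outcome is either a blank or a pair $(\epsilon,y)$ with $y\in\{0,1\}^M$, and
$$p_\theta(\epsilon,y)=\mu(\{\epsilon\})\,\epsilon^{|y|}(1-\epsilon)^{M-|y|}\,\ell^{\,1-y_\theta}. \tag{10}$$
Write $z(\epsilon)=\ell+(1-\ell)\epsilon$. The blank has probability $1-\int z\,d\mu$, which does not depend on $\theta$. The contrast is $1/\ell$.

Condition on $\theta$ and on the observed labels $\epsilon_j$. The products $\prod_j\ell^{\,1-y_{j,\theta'}}$, for $\theta'\ne\theta$, are then independent and identically distributed. They lie in $[\ell^N,1]$ and have mean $\prod_jz(\epsilon_j)$. The law of large numbers and bounded convergence give
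$$\lim_{M\to\infty}\chi_N=N\int g\,d\mu,\qquad g(\epsilon)=(1-\epsilon)\,\ell\ln\ell-z\ln z. \tag{11}$$
Differentiating $g$ at the endpoints, we find
$$\lim_{\epsilon\to1}\frac{g(\epsilon)}{\epsilon(1-\epsilon)}=\varphi(\ell),\qquad \lim_{\epsilon\to0}\frac{g(\epsilon)}{\epsilon(1-\epsilon)}=K(1/\ell)\,\varphi(\ell). \tag{12}$$

Now let $D_f(p\|p')=\int p'f(p/p')$, where $f\ge0$ is convex and $f(1)=0$. All pairs of distinct members of (10) have the same divergence,
$$D_f=\big(f(\ell)+\ell f(1/\ell)\big)\int\epsilon(1-\epsilon)\,d\mu .$$
Thus $\rho_N[D_f]=-\ln\big(1/M+(1-1/M)e^{-ND_f}\big)$, which tends to $ND_f$.

Take $\mu$ to be a point mass near $1$. By (11) and (12), the ratio $\rho_N[D_f]/\chi_N$ comes arbitrarily close to $(f(\ell)+\ell f(1/\ell))/\varphi(\ell)$. This is also the pointwise ratio of the two integrands in the hypothesis of (7), at likelihood ratio $\ell$. The upper and lower bounds therefore agree.

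**Theorem 2.** *Fix $N\ge1$ and $1<\Gamma\le\infty$, and let*
$$C_f=\sup_{1/\Gamma<\ell<1}\frac{f(\ell)+\ell f(1/\ell)}{\varphi(\ell)}.$$
*If $C_f\ge2$, the supremum of $\rho_N[D_f]/\chi_N$ over all priors and all families of contrast at most $\Gamma$, with $0<\chi_N<\infty$, equals $C_f$. For the razor and finite $\Gamma$, it equals $1+K(\Gamma)$.*

### 3.1 Meaning of The Constant

The lower bound from (10) holds for every $f$. So $\chi_N\ge\frac12\rho_N[D_f]$ holds for all families if and only if $f(\ell)+\ell f(1/\ell)\le2\varphi(\ell)$ on $(0,1)$. Since $\delta(x,1)$ is convex, $\Delta$ is itself an $f$-divergence. It is the largest symmetric one with this property.

Define the *accuracy* of a positive index $S_N$ as $\sup(S_N/\chi_N)/\inf(S_N/\chi_N)$, taken over sample sizes, priors and families of contrast at most $\Gamma$. For two distinct distributions of equal weight, both $\rho_N$ and $\chi_N$ tend to $\ln2$. The infimum for the razor is therefore $1$, and its accuracy is exactly $1+K$.

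Equation (12) shows what the razor misses. When $\epsilon$ is small, each outcome favours a few members of the family. When $\epsilon$ is near $1$, each outcome counts against a few members. Replacing $\epsilon$ by $1-\epsilon$ leaves every pairwise divergence unchanged, yet in the limit the first kind of outcome is $K$ times as informative as the second.

## 4 The Best Possible Razor

Fix $1<\Gamma<\infty$ and $\ell=1/\Gamma$. Let $A$ and $B$ have the same parameter space and prior, and contrast at most $\Gamma$. Call them *$k$-equivalent* if
$$\int h(p_{\theta_1},\dots,p_{\theta_k})$$
is the same in both families, for all $\theta_1,\dots,\theta_k$ and every continuous $h$ on $(0,\infty)^k$ that is homogeneous of degree one. The integral is over the common support of the densities. This is Blackwell's equivalence of experiments ([11]), imposed on every subfamily of $k$ members. In particular, 2-equivalent families have the same $f$-divergences.

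Let $X_k$ be the supremum of $\chi_N(A)/\chi_N(B)$ over $N$ and all $k$-equivalent pairs. An index that sees only the prior and subfamilies of size $k$ cannot separate such a pair, so its accuracy is at least $X_k$. Conversely, the supremum of $\chi_N$ over an equivalence class is an index with accuracy at most $X_k$. Thus $X_k$ is the best accuracy available.

### 4.1 From One Outcome to Many

For any $X\ge1$, we claim that
$$\chi_1(A)\le X\chi_1(B)\ \text{ for all priors}\quad\Longrightarrow\quad\chi_N(A)\le X\chi_N(B)\ \text{ for all priors and all }N. \tag{13}$$

Form $\tilde A$ by keeping each outcome of $A$ with probability $1/X$ and erasing it otherwise. Then $\chi_1(\tilde A)\le\chi_1(B)$ for every prior. Replace the $N$ outcomes of $\tilde A$ by outcomes of $B$, one at a time. At each step, apply the chain rule and use as prior the posterior given the other outcomes. No step decreases the information, so $\chi_N(\tilde A)\le\chi_N(B)$.

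The increments $I(\theta;e_{n+1}\mid e_1,\dots,e_n)=\chi_1-I(e_1,\dots,e_n;e_{n+1})$ are nonincreasing in $n$. Hence $\chi_n\ge(n/N)\chi_N$ for $n\le N$. Averaging over the number $n$ of kept outcomes gives $\chi_N(\tilde A)\ge\chi_N(A)/X$, which proves (13).

It remains to study $\chi_1=\int\mathrm{Ent}(p_\theta(y))\,dy$. Let $U$ take values in a compact subinterval of $(0,\infty)$, and let $U_{u,v}$ be $U$ clipped to $[u,v]$. Almost everywhere,
$$\frac d{dv}\mathrm{Ent}(U_{0,v})=\Pr(U>v)\ln\frac v{\mathbb EU_{0,v}},\qquad \frac\partial{\partial u}\mathbb EU_{u,v}=\Pr(U<u).$$
Since $\mathbb EU_{v,v}=v$, integrating both relations gives
$$\mathrm{Ent}(U)=\iint_{0<u<v}\frac{\Pr(U<u)\Pr(U>v)}{\mathbb EU_{u,v}}\,du\,dv. \tag{14}$$
The numerator is $\Pr(U<u<v<U')$ for an independent copy $U'$. Only the denominator involves more than a pair.

### 4.2 Pairs of Distributions

Over the triangle $x<u<v<y$, the integral of $1/v$ is $\delta(x,y)$ and the integral of $1/u$ is $K(y/x)\delta(x,y)$. Insert $u\le\mathbb EU_{u,v}\le v$ into (14), and use (8) and the monotonicity of $K$. For independent $\theta,\theta'$ drawn from any prior, we obtain
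$$\frac1{1+K}\,\mathbb E\,D(\theta\|\theta')\le\chi_1\le\frac K{1+K}\,\mathbb E\,D(\theta\|\theta'),\qquad K=K(\Gamma).$$
If $A$ and $B$ have the same relative entropies, (13) therefore applies with $X=K$.

For the converse, return to the two-level families and put $\nu=\epsilon(1-\epsilon)\mu$. Consider $k'\le k$ distinct members. A nonconstant pattern of their bits, with $j$ ones, has weight $\int\epsilon^{j-1}(1-\epsilon)^{k'-j-1}d\nu$. On constant patterns and on the blank, all $k'$ densities coincide. These outcomes contribute $h(1,\dots,1)$ times the remaining probability. Consequently,

> (15) Two-level families with the same $M$ and $\ell$ are $k$-equivalent if their measures $\nu$ have the same moments of orders $0,\dots,k-2$.

Unit masses $\mu$ at $\epsilon$ and at $1-\epsilon$ thus give 2-equivalent families. By (11) and (12), the ratio of their penalties tends to $K$ as $M\to\infty$ and then $\epsilon\to0$.

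**Theorem 3.** *Suppose that $A$ and $B$ have contrast at most $\Gamma$, the same prior, and the same $D(\theta\|\theta')$ for all pairs. Then $\chi_N(A)\le K(\Gamma)\chi_N(B)$ for every $N$. For each $N$ the constant is best possible, even for 2-equivalent families. In particular, $X_2=K(\Gamma)$.*

### 4.3 Analysis of Larger Subfamilies

Put $\Lambda=\ln\Gamma$ and $q=\tanh(\Lambda/4)=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. Positive constants $c_i$ will depend only on $\Gamma$.

*Upper bound.* We approximate the reciprocal in (14) by a polynomial. Using the Chebyshev polynomial $T_{k-1}$, define $P_{u,v}$, of degree $k-2$, by
$$1-tP_{u,v}(t)=T_{k-1}\!\left(\frac{v+u-2t}{v-u}\right)\Big/\,T_{k-1}\!\left(\frac{v+u}{v-u}\right).$$
For $t\in[u,v]$, the right side is at most $2\tanh^{k-1}\!\big(\tfrac14\ln(v/u)\big)$ in absolute value.

Let $L(U)$ be the integral (14) with $1/\mathbb EU_{u,v}$ replaced by $P_{u,v}(\mathbb EU_{u,v})$. Write $P_{u,v}(t)=\sum_j\pi_j(u,v)t^j$. For independent copies $U_i$, we have $L(U)=\mathbb E\,h(U_1,\dots,U_k)$, where
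$$h(x_1,\dots,x_k)=\iint_{x_1<u<v<x_2}\ \sum_{j=0}^{k-2}\pi_j(u,v)\prod_{i=3}^{j+2}(x_i)_{u,v}\,du\,dv .$$
The roots of $1-tP_{u,v}$ lie in $[u,v]$, so $|\pi_j|\le2^ku^{-j-1}$ and $h$ is continuous. Each $\pi_j$ is homogeneous of degree $-j-1$, so $h$ is homogeneous of degree one. For every prior, $\int L(p_\theta(y))\,dy$ is therefore the same in $k$-equivalent families.

To bound the error, condition on $U=x<U'=y$ in the numerator of (14). Let $\lambda=\ln(y/x)\le\Lambda$, and change variables to $\ln u$ and $\ln v$. The triangle contributes at least $x\lambda^2/2$ to $\mathrm{Ent}(U)$. It contributes at most
$$2y\lambda^2\int_0^1(1-s)\tanh^{k-1}(\Lambda s/4)\,ds$$
to the error. Concavity of $\ln\tanh$ gives $\tanh(\Lambda s/4)\le qe^{-c_1(1-s)}$. Hence
$$|L(U)-\mathrm{Ent}(U)|\le\eta_k\,\mathrm{Ent}(U),\qquad\eta_k=\frac{4\Gamma q^{k-1}}{c_1^2(k-1)^2}.$$
When $\eta_k\le1/2$, (13) gives $X_k\le(1+\eta_k)/(1-\eta_k)\le1+4\eta_k$. For the finitely many remaining $k$ we use $X_k\le K$.

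*Lower bound.* The representation $x\ln x=\int_0^\infty\big(\frac x{1+s}-1+\frac s{x+s}\big)ds$ gives
$$\frac{g(\epsilon)}{\epsilon(1-\epsilon)}=(1-\ell)^2\int_0^\infty\frac{s\,ds}{(s+\ell)(s+1)(s+z(\epsilon))}. \tag{16}$$
Put $\epsilon=(1-\cos\omega)/2$ and $d\nu_\pm=\big(1\pm\cos((k-1)\omega)\big)d\omega$ on $(0,\pi)$. By orthogonality, $\nu_+$ and $\nu_-$ have the same moments through order $k-2$.

Replace $d\omega$ by the midpoint rule with $n\ge k$ points. The moments still agree, because this rule is exact for $\cos j\omega$ with $j<2n$. Multiply both measures by a common small constant, so that $\mu_\pm=\nu_\pm/(\epsilon(1-\epsilon))$ have mass at most one. By (15), the resulting families are $k$-equivalent.

Now let $M\to\infty$ and then $n\to\infty$. We use (11), (16) and the Poisson integral
$$\frac1\pi\int_0^\pi\frac{\cos j\omega\,d\omega}{s+z}=\frac{q_s^{\,j}}{\sqrt{(s+\ell)(s+1)}},\qquad q_s=\frac{\sqrt{s+1}-\sqrt{s+\ell}}{\sqrt{s+1}+\sqrt{s+\ell}}.$$
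With $W(s)=s\,[(s+\ell)(s+1)]^{-3/2}$, these give
$$X_k\ge\frac{\int_0^\infty W\,(1+q_s^{k-1})\,ds}{\int_0^\infty W\,(1-q_s^{k-1})\,ds}\ge1+\frac{2\int_0^{1/k}Wq_s^{k-1}\,ds}{\int_0^\infty W\,ds}.$$
Here $W$ is integrable and $q_0=q$. On $[0,1]$ we have $q_s\ge qe^{-c_2s}$ and $W(s)\ge c_3s$. The last fraction is thus at least a constant times $q^k/k^2$.

**Theorem 4.** *For every $1<\Gamma<\infty$ there are $c_4,c_5>0$ such that, for all $k\ge2$,*
$$1+c_4\,\frac{q^k}{k^2}\le X_k\le1+c_5\,\frac{q^k}{k^2}.$$
*The same bounds hold if the supremum defining $X_k$ is restricted to any one sample size.*

### 4.4 Smooth Families With Jeffreys' Prior

The examples so far have been finite, whereas the razor was introduced for smooth compact families with Jeffreys' prior. We now show that these restrictions do not help.

Take finitely many positive even trigonometric polynomials $f_c$ on $\mathbb R/\mathbb Z$, with $\sum_c\int f_c=1$ and $\max f_c\le\Gamma\min f_c$. For $\theta\in\mathbb R/\mathbb Z$, define
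$$p_\theta(c,i,s)=\tfrac1nf_c(s-i\theta),\qquad i=1,\dots,n.$$
This family is real analytic. By translation invariance its Fisher information is constant, and it is positive if some $f_c$ is nonconstant. So Jeffreys' prior is uniform.

Let $b_f(m)$ be the product of the $m$th Fourier coefficients of $f$ and $\ln f$. Parseval's identity gives
$$D(\theta\|\theta')=\frac1n\sum_{i=1}^n\sum_c\sum_{m\ne0}b_{f_c}(m)\big(1-\cos2\pi mi(\theta-\theta')\big). \tag{17}$$
For irrational $\theta-\theta'$, the cosines average to zero as $n\to\infty$. By bounded convergence,
$$\rho_N\to N\sum_c\mathrm{Cov}(f_c,\ln f_c),$$
where each $f_c$ is regarded as a random variable on the circle.

Let $m_0$ bound the degrees of the $f_c$. The integral $\int\prod_jf_{c_j}(s_j-i_j\theta')\,d\theta'$ equals $\prod_j\int f_{c_j}$ unless $\sum_jm_ji_j=0$ for some nonzero integer vector with $|m_j|\le m_0$. That exception has probability at most $(2m_0+1)^N/n$. The log likelihood ratios are bounded, so
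$$\chi_N\to N\sum_c\mathrm{Ent}(f_c).$$

To choose the components, start with the step functions
$$F_A=\ell+(1-\ell)\mathbf 1_S,\qquad F_B=1-(1-\ell)\mathbf 1_S,\qquad S=[-\epsilon/2,\epsilon/2].$$
Their entropies are $g(\epsilon)$ and $g(1-\epsilon)$. For $m\ne0$, both have $b(m)=(1-\ell)\Lambda\,\widehat{\mathbf 1_S}(m)^2$. Both have covariance $\epsilon(1-\epsilon)(1-\ell)\Lambda$ with their logarithms.

Replace them by Fejér means $f_A$ and $f_B$. These take values in $[\ell,1]$, and both they and their logarithms converge in $L^2$. By the Cauchy–Schwarz inequality,
$$\sum_{m\ne0}|b_{f_A}(m)-b_{f_B}(m)|\to0.$$

This discrepancy can be removed exactly. The component $\gamma\big(1+\frac{\Gamma-1}{\Gamma+1}\cos2\pi ms\big)$ has $b(\pm m)=c_6\gamma$, and $b$ vanishes at every other nonzero frequency. At each of the finitely many frequencies where $b_{f_A}\ne b_{f_B}$, add such a component to the family with the smaller coefficient, choosing $\gamma$ to make them equal. The added mass, entropy and covariance all tend to zero.

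Finally, halve every component and add a constant component to each family to make its total mass one. By (17), the two families now have identical relative entropies.

Choose $\epsilon$ small, then the Fejér degree large, and then $n$ large. Only the last choice depends on $N$. Using (12) and $(1-\ell)\Lambda=(1+K)\varphi(\ell)$, we obtain the following.

**Theorem 5.** *Given $1<\Gamma<\infty$ and $\eta>0$, there is $c>0$ with this property. For every $N$ there are real-analytic families $A,B$ indexed by the circle, with contrast at most $\Gamma$ and Jeffreys' prior, whose relative entropies agree for all pairs and which satisfy*
$$\chi_N(A)\ge(K-\eta)\chi_N(B),\qquad\rho_N(B)\ge(1+K-\eta)\chi_N(B),\qquad\chi_N(B)\ge cN.$$

These two families have the same dimension, Fisher metric and volume. Their razors agree at every sample size and for every pair of corresponding true distributions. No correction computed from these data can recover the missing factor.

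## 5 Spike Trains and Some Open Questions

Consider a neuron whose spikes form a Poisson process with integrable rate $r_\theta(s)$, where $r_\theta\le\Gamma r_{\theta'}$ for all pairs. Likelihood ratios of whole spike trains are unbounded, but Theorem 1 still applies.

Regard one train as the superposition of $n$ independent trains with rate $r_\theta/n$. The superposition is sufficient, so neither the penalty nor the law of the replicas depends on $n$. Let $\Delta_n$ be the divergence (2) for one thin train. Keeping only the outcomes with a single spike gives $\liminf n\Delta_n\ge\int\delta(r_\theta,r_{\theta'})$. By Fatou's lemma, (6) holds with this integral in place of $N\Delta$.

The symmetrized relative entropy of the full train is $\int(r_\theta-r_{\theta'})\ln(r_\theta/r_{\theta'})$, so (8) again yields (9). If the stimulus can change the firing rate at most tenfold, the averaged razor overstates the information in the train by a factor below $3.1$, however long the recording.

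Three questions remain open here. Theorem 2 does not give the exact constant when $C_f<2$. The exact value of $X_k$ is undetermined for $k\ge3$. Finally, the index attaining accuracy $K$ was defined as a supremum over families, and a formula as simple as the razor would be useful.

## 6 Conclusion

We have compared the razor with the Bayesian Occam penalty at all sample sizes, averaging both over the prior. For families of contrast at most $\Gamma$, the razor has accuracy exactly $1+K(\Gamma)$, and the best pairwise index has accuracy exactly $K(\Gamma)$. The razor is therefore asymptotically optimal among pairwise indices at large contrast. Further improvement requires more distributions at once. For fixed contrast, the error that remains with $k$ of them is of order $q^k/k^2$.

## Appendix A: An Inequality for One Random Variable

We prove (5). It suffices to treat $U$ bounded away from $0$ and $\infty$. Indeed, clipping $U$ to $[1/n,n]$ does not increase $\mathbb E\varphi(U)$. As $n\to\infty$, the means of $U$ and $a(U)$ converge, and Fatou's lemma applies to the two remaining nonnegative terms.

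Write $z=\mathbb EU$ and $r=\sqrt x$. Define four functions that vanish for $x\le1$ and, for $x\ge1$, are given by
$$\alpha=(r-1)^2,\qquad\tau=\varphi-2\alpha,\qquad\sigma=(x+1)\ln x-2(x-1),\qquad\kappa=\sigma-\tau.$$
They are continuously differentiable, and for $x>1$,
$$\alpha''=\frac1{2r^3},\qquad\tau''=\frac{r-1}{r^3},\qquad\sigma''=\frac{x-1}{x^2},\qquad\kappa''=\frac{r-1}{r^4}.$$
All four are therefore convex and nonnegative. Also, $a(x)=x-\alpha(x)$ is concave.

For $x\ge1$, put $v=1-1/r$. Then
$$\frac{\varphi(x)}x-2\ln\frac x{a(x)}=2\ln(1+v)-2v+v^2\ge0, \tag{18}$$
$$\kappa(x)-\frac{\alpha(x)^2}x=-2\ln(1-v)-2v-v^2\ge0. \tag{19}$$
By (18), the first four terms of (5) sum to at most $(\mathbb Ea(U)-1)^2+\mathbb E\tau(U)$. Since $\mathbb E\varphi(U)=\varphi(z)+\mathrm{Ent}(U)$, it is enough to prove
$$\mathbb E\,\delta(U,U')\le2\,\mathrm{Ent}(U)-z\,\mathbb E\,\sigma(U/z), \tag{20}$$
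$$(\mathbb Ea(U)-1)^2+\mathbb E\tau(U)\le2\varphi(z)+z\,\mathbb E\,\sigma(U/z). \tag{21}$$

*Proof of (20).* By homogeneity, take $z=1$. We have the identity
$$2\delta(x,y)=(x-y)\ln(x/y)-x\sigma(y/x)-y\sigma(x/y).$$
Take expectations and apply Jensen's inequality in $U'$. This gives
$$\mathbb E\,\delta(U,U')=\mathbb E\big[(U-1)\ln U-U\sigma(U'/U)\big]\le\mathbb E\big[(U-1)\ln U-U\sigma(1/U)\big].$$
On both sides of $x=1$, we have $(x-1)\ln x-x\sigma(1/x)=2\varphi(x)-\sigma(x)$. This proves (20).

*Proof of (21) for $z\le1$.* Here $1-\mathbb Ea(U)=(1-z)+\mathbb E\alpha(U)$ and $(1-z)^2\le2\varphi(z)$. The Cauchy–Schwarz inequality and (19) give $(\mathbb E\alpha(U))^2\le z\,\mathbb E\kappa(U)$. The left side of (21) is thus at most $2\varphi(z)+\mathbb EF(U)$, where
$$F=\tau+2(1-z)\alpha+z\kappa.$$
The function $F$ vanishes up to $1$ and has second derivative $(x-z)/x^2$ beyond it. The function $z\sigma(x/z)$ vanishes up to $z$ and has the same second derivative beyond $z$. Both are continuously differentiable, so $F(x)\le z\sigma(x/z)$.

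*Proof of (21) for $z>1$.* Put $\zeta=\sqrt z$, $c=a(z)-1=2(\zeta-1)$ and $\gamma=a(z)-\mathbb Ea(U)\ge0$. The left side of (21) equals
$$\mathbb EH(U)+\gamma(\gamma-c),\qquad H=\tau+c\,(a-1).$$

The second derivative of $H$ is zero below $1$ and $(r-\zeta)/r^3$ above $1$. That of $z\tau(x/z)$ is zero below $z$ and $(r-\zeta)/r^3$ above $z$. Their difference is concave, so
$$\mathbb EH(U)\le H(z)+z\,\mathbb E\tau(U/z)\le2\varphi(z)+z\,\mathbb E\tau(U/z). \tag{22}$$
The last step uses $H(z)=2\varphi(z)-\tau(z)$.

Next, $\gamma$ is the mean of the gap between $a$ and its tangent at $z$. For $x\le z$, this gap is at most its value $c/2$ at $x=0$. For $x\ge z$, it equals $\zeta\alpha(x/z)$. Hence $\gamma\le c/2+\zeta\,\mathbb E\alpha(U/z)$.

If $\gamma\le c$, then $\gamma(\gamma-c)\le0$. Otherwise $\gamma(\gamma-c)\le(\gamma-c/2)^2$. In either case, the Cauchy–Schwarz inequality and (19) give
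$$\gamma(\gamma-c)\le z\,\big(\mathbb E\alpha(U/z)\big)^2\le z\,\mathbb E\kappa(U/z).$$
Adding this to (22) and using $\tau+\kappa=\sigma$ proves (21), and with it (5).
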